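\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\ba}{\bar\alpha}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{A Note on the R\'enyi Exponent of Two-Sensor Composite Hypothesis Testing over Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shayevitz's two-sensor testing problem is studied for an alphabet whose size $k$ grows at most linearly with the number of samples $n$. The optimal miss-detection exponent of every label-invariant family of alternatives is characterized by a single-letter minimization of Kullback--Leibler divergences, and a single decision rule is shown to attain it for all such families. The R\'enyi exponent of the fixed-alphabet theory is recovered as a special case. It can be guaranteed for all families if and only if $k=o(n)$, and the first correction to it is found explicitly for equal sampling rates.
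\end{abstract}

\section{Introduction}
Much of the interest in the R\'enyi divergence comes from problems to which it is the exact answer. One such problem is due to Shayevitz \cite{S}. Two sensors collect $n$ samples in total, at rates in the ratio $1:\lambda$. Either both observe the same unknown noise distribution, or they observe distributions from given families $\bP_1$ and $\bP_2$. Using a variational characterization of the R\'enyi divergence, he showed that on a fixed finite alphabet the miss-detection exponent
\begin{equation}\label{eq:S}
\frac{\lambda}{1+\lambda}\,D_{\frac{1}{1+\lambda}}(\bP_1\|\bP_2)
\end{equation}
is achievable with vanishing false-alarm probability, and is optimal when the noise is unrestricted \cite[Theorem 2]{S}.

The characterization has since been extended to general alphabets and Markov chains \cite{vEH,An}, and other composite problems with R\'enyi exponents have been solved \cite{TH,VE}. The exponent (\ref{eq:S}) has been obtained for kernel tests on general spaces \cite{Zhu}, for divergence tests \cite{GCG,HRK} and for betting tests \cite{Ram}, and second-order terms are known for Gutman's test \cite{Gut} and its relatives \cite{ZTM,HRK}. In these two-sample results the distributions are fixed as $n$ grows. Harsha, Ravi and Koch \cite{HRK} point out that their second-order term is unbounded in the alphabet size $k$, which obstructs their analysis beyond finite alphabets. For growing alphabets the problem is called closeness testing \cite{Batu,CDVV}. Its minimax sample complexity in total variation is known up to constant factors at every confidence level \cite{DGKPP}, and competitive guarantees are known among label-invariant tests \cite{Ach}. For one sample, the role of the condition $k=O(n)$ goes back to Barron \cite{Bar}, and sharp constants are available for uniformity testing with small errors of sub-exponential order in $n$ \cite{HM,GP}. To our knowledge, the two-sensor exponent has not been determined when $k$ is proportional to $n$.

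In this note that exponent is determined, pair by pair, whenever $k/n\to\kappa<\infty$. The case $\kappa=0$ gives (\ref{eq:S}) with uniform error probabilities and is within reach of type counting. The main contribution is the case $\kappa>0$, where the answer is different and where even permutation tests can be infinitely suboptimal. Several ingredients are borrowed. Fingerprints and their Poisson-mixture limits are standard \cite{Batu,WVK}. Minimizing a divergence under a constraint on the averaged output is the mechanism behind unlabeled detection on finite alphabets \cite{CW,MW}. Our upper bound on the miss-detection probability uses Csisz\'ar's conditioning argument \cite{Cs}.

Section \ref{sec:pre} sets up the notation. Section \ref{sec:char} defines the new exponent and characterizes when it equals the R\'enyi one. Section \ref{sec:prop} studies its worst case. The main result, Theorem \ref{th:main}, is stated and proved in Section \ref{sec:hyp}.

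\section{Preliminaries}\label{sec:pre}
\subsection{Shannon and R\'enyi Measures}
Logarithms are natural. Fix $\lambda>0$, and put $\alpha=(1+\lambda)^{-1}$ and $\ba=1-\alpha$. For a finite measure $F$ and channels $V,W$ with a countable output alphabet, $F\circ V$ is the joint measure, $FV$ is its output marginal, and
\[
D(V\|W|F)=\int D\big(V(\cdot|\theta)\,\|\,W(\cdot|\theta)\big)\,dF(\theta).
\]
For distributions $P_1,P_2$ on a finite set, let $\rho(P_1,P_2)=\sum_xP_1(x)^\alpha P_2(x)^{\ba}$. The R\'enyi divergence and its characterization in \cite{S} then read
\begin{equation}\label{eq:var}
\ba D_\alpha(P_1\|P_2)=-\log\rho(P_1,P_2)=\min_Q\big\{\alpha D(Q\|P_1)+\ba D(Q\|P_2)\big\}.
\end{equation}

\subsection{Profiles and Fingerprints}
The alphabet $\cX$, its size $k$, and all distributions on it may depend on $n$. Unless stated otherwise, $k/n\to\kappa<\infty$. Sensor 1 takes $n_1=\lfloor\alpha n\rfloor$ samples and Sensor 2 takes $n_2=n-n_1$. We write $P^{(n)}=P_1^{n_1}\times P_2^{n_2}$. Let $Z_x=(A_x,B_x)$ count the occurrences of the symbol $x$ at the two sensors. The \emph{fingerprint} is $N(z)=|\{x:Z_x=z\}|$, where $z=(i,j)\in\{0,1,\ldots\}^2$. We write $|z|=i+j$.

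Let $\Theta=[0,\infty)^2$ and $\Theta^\circ=(0,\infty)^2$. For $\theta=(u,v)\in\Theta$ define
\[
t=\alpha u+\ba v,\qquad g=u^\alpha v^{\ba},\qquad W(z|\theta)=e^{-t}\,\frac{(\alpha u)^i(\ba v)^j}{i!\,j!},
\]
and abbreviate $W_s=W(\cdot|s,s)$. A pair $(P_1,P_2)$ assigns to each symbol the point $\theta_x=(nP_1(x),nP_2(x))$, with corresponding values $t_x$ and $g_x$. Its \emph{profile} is $F_n=\frac1n\sum_x\delta_{\theta_x}$.

A sequence of pairs has \emph{limit} $(F,\rho)$ if $F_n\to F$ weakly and $\rho(P_1,P_2)\to\rho$. Since $\int t\,dF_n=1$, every sequence has a subsequence with a limit, and $F(\Theta)=\kappa$. Put
\[
\tau=1-\int t\,dF,\qquad h=\rho-\int g\,dF.
\]
These quantities describe the heavy symbols, which the weak limit does not see. Indeed,
\begin{equation}\label{eq:heavy}
\lim_{M\to\infty}\lim_{n\to\infty}\frac1n\sum_{x:\,t_x>M}(t_x,g_x)=(\tau,h),
\end{equation}
where $M$ runs over values with $F\{t=M\}=0$. By H\"older's inequality every limit is \emph{admissible}, meaning that
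\[
\bar u:=\int u\,dF\le1,\qquad \bar v:=\int v\,dF\le1,\qquad 0\le h\le(1-\bar u)^\alpha(1-\bar v)^{\ba}.
\]
In particular $h\le\tau$. We will use the following elementary facts.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(i)]
\item Let $\widetilde P$ be the law under which the $Z_x$ are independent with $Z_x\sim W(\cdot|\theta_x)$. The $P^{(n)}$-probability of a count vector with totals $(n_1,n_2)$ is $c_n$ times its $\widetilde P$-probability, where $1\le c_n=O(n)$ does not depend on the pair.
\item If a distribution $R$ on count pairs has finite mean, then for all real $c$ and $\ell$,
\begin{equation}\label{eq:DV}
D(R\|W(\cdot|\theta))\ge c\,\E_R|z|+\ell\,\E_R(\ba i-\alpha j)-e^c\big(\alpha ue^{\ba\ell}+\ba ve^{-\alpha\ell}\big)+t.
\end{equation}
\item If $\ell$ is $\log(v/u)$ clipped to $[-b,b]$, then $\alpha ue^{\ba\ell}+\ba ve^{-\alpha\ell}\le g+e^{-b\min(\alpha,\ba)}\,t$.
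\item For $m,h\ge0$, $\sup_c\{cm-e^ch\}=m\log\frac mh-m$, with $0\log\frac0h=0$ and $m\log\frac m0=\infty$ for $m>0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Part (i) follows by conditioning Poisson variables on their totals and applying Stirling's formula. Part (ii) is the inequality $D(R\|W)\ge\E_Rf-\log\E_We^f$ for a linear function $f$. In (iii), the left side equals $g$ if no clipping occurs. If $\log(v/u)>b$, its two terms are at most $\alpha g$ and $e^{-\alpha b}t$, and the remaining case is symmetric. Part (iv) is calculus.
\end{IEEEproof}

\section{Characterization}\label{sec:char}
Let $\cG(\kappa)$ be the set of measures $G$ on $[0,\infty)$ with total mass $\kappa$ and $\int s\,dG(s)\le1$. Write $GW=\int W_s\,dG(s)$. Under the noise hypothesis, $N/n$ is close to a mixture of this form.

Fix an admissible $(F,\rho)$ with $F(\Theta)=\kappa$. A channel $V$ from $\Theta$ to count pairs is \emph{feasible} if $FV=GW$ for some $G\in\cG(\kappa)$. For such a channel put
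\[
m=1-\sum_z|z|\,FV(z)=1-\int s\,dG(s),\qquad J(V)=D(V\|W|F)+m\log\frac mh-m+\tau,
\]
and define
\begin{equation}\label{eq:E}
E(F,\rho)=\inf_{V\text{ feasible}}J(V).
\end{equation}
This is a convex program. The channel $V$ describes the counts of the light symbols, and $m$ is the fraction of the samples that fall on heavy symbols. In (\ref{eq:var}) each symbol must imitate the noise separately. In (\ref{eq:E}) the light symbols need only do so collectively.

If $m=1$, then $V(0|\theta)=1$ for $F$-almost every $\theta$ and $D(V\|W|F)=\int t\,dF$. Hence
\begin{equation}\label{eq:m1}
m=1\quad\Longrightarrow\quad J(V)=-\log h\ge-\log\rho.
\end{equation}

\begin{theorem}\label{th:char}
For every admissible $(F,\rho)$ we have $E(F,\rho)\le-\log\rho$. Equality holds if and only if $F(\Theta^\circ)=0$ or $F$ is concentrated on a ray through the origin. In particular, equality holds when $\kappa=0$.
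\end{theorem}
\begin{IEEEproof}
Suppose that $F(\Theta^\circ)=0$, so that $h=\rho$. If $J(V)<\infty$, then $FV(1,1)=0$. This forces $G=\kappa\delta_0$ and $m=1$, so (\ref{eq:m1}) gives $E(F,\rho)=-\log\rho$.

Now let $F(\Theta^\circ)>0$, and put $r=-\log\rho<\infty$ and $q=g/\rho$. The channel $V^*(\cdot|\theta)=W_{q(\theta)}$ is feasible, with $m=h/\rho$. Moreover $D(W_q\|W(\cdot|\theta))=qr-q+t$. Integrating gives $J(V^*)=r$.

If $F$ is concentrated on the ray $v=e^\ell u$, integrate (\ref{eq:DV}) with this $\ell$ and $c=r$. Since $\ba i-\alpha j$ has mean zero under every $W_s$, each feasible $V$ satisfies
\[
D(V\|W|F)\ge r(1-m)-(1-h/\rho)+1-\tau.
\]
Also $m\log\frac mh-m\ge rm-h/\rho$. Adding these shows that $J(V)\ge r$.

In the remaining case, $\ell(\theta)=\log(v/u)\in[-\infty,\infty]$ is not $F$-almost everywhere constant on $\Theta\setminus\{0\}$. After exchanging the sensors if necessary, we can find compact sets $S\subset\Theta^\circ$ and $T\subset\Theta\setminus\{0\}$ of positive measure with $\sup_T\ell<\inf_S\ell$. We may take $T$ inside $\Theta^\circ$ or inside the axis $v=0$.

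Perturb $V^*$ by moving probability $\varepsilon/F(T)$ from $(0,0)$ to $(1,0)$ on $T$, and probability $\varepsilon/F(S)$ in the opposite direction on $S$. For small $\varepsilon$ this gives a channel with the same output $FV^*$. On $\Theta^\circ$,
\[
\log\frac{V^*((1,0)|\theta)}{W((1,0)|\theta)}-\log\frac{V^*(0|\theta)}{W(0|\theta)}=r+\ba\ell(\theta).
\]
If $T\subset\Theta^\circ$, the derivative of $J$ at $\varepsilon=0$ is therefore $\ba$ times the average of $\ell$ over $T$ minus its average over $S$, which is negative. If $T$ lies on the axis, then $J$ changes by $\varepsilon\log\varepsilon+O(\varepsilon)$. In both cases $E(F,\rho)<r$.
\end{IEEEproof}

\section{Properties of the Worst Case}\label{sec:prop}
Fix $0<\rho<1$, write $r=-\log\rho$, and define
\[
\sE(\kappa,\rho)=\inf\big\{E(F,\rho'):\ (F,\rho')\text{ admissible},\ F(\Theta)=\kappa,\ \rho'\le\rho\big\}.
\]
Corollary \ref{cor:worst} will identify this as the exponent guaranteed by the separation $\ba D_\alpha(P_1\|P_2)\ge r$ alone.

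\begin{enumerate}[1.]
\item \emph{$\sE(0,\rho)=r$, and $\sE(\kappa,\rho)<r$ for every $\kappa>0$.}\label{p:strict}

\quad\emph{Proof:} The first claim follows from Theorem \ref{th:char}. For the second, apply that theorem to
\begin{equation}\label{eq:ex}
F=\beta\kappa\,\delta_{(1/\kappa,\,1/(\beta\kappa))}+(1-\beta)\kappa\,\delta_{(1/\kappa,\,0)},\qquad\beta=\rho^{1/\alpha}.
\end{equation}

\item \emph{$\sE(\kappa,\rho)=O(\kappa^{-2})$ as $\kappa\to\infty$.}\label{p:large}

\quad\emph{Proof:} We use the familiar hard instance of closeness testing, with a common part and two disjoint lighter parts \cite{Batu,CDVV}. Let $\kappa'=\kappa-\rho$, $y=(1-\rho)/\kappa'$, and
\[
F=\rho\,\delta_{(1,1)}+\kappa'\big(\alpha\,\delta_{(y/\alpha,0)}+\ba\,\delta_{(0,y/\ba)}\big).
\]
Then $h=\tau=0$. The signed measure
\[
\Psi=\kappa'\big(W_y-\alpha W(\cdot|y/\alpha,0)-\ba W(\cdot|0,y/\ba)\big)
\]
has total mass zero and vanishes for $|z|\le1$. For large $\kappa$ it satisfies $|\Psi|/W_1\le e\kappa'(y/\min(\alpha,\ba))^2=O(1/\kappa)$. Take $V=W_1+\Psi/\rho$ at $\theta=(1,1)$, and $V=W$ elsewhere. Then $FV=\rho W_1+\kappa'W_y$ and $m=0$. Bounding the divergence by the $\chi^2$-divergence gives $J(V)=O(\kappa^{-2})$.

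\item \emph{Let $\lambda=1$, let $\xi$ be standard normal, and let $a>0$ solve $\E\sqrt{1+a^2\xi^2}=1/\rho$. Then, as $\kappa\to0$,}\label{p:small}
\begin{equation}\label{eq:sqrt}
\sE(\kappa,\rho)=r-\gamma\sqrt\kappa+o(\sqrt\kappa),\qquad\gamma=\E[\xi\arsinh(a\xi)].
\end{equation}

\quad\emph{Proof:} Write $\Delta=i-j$.

\emph{Upper bound.} Partition the real line symmetrically into finitely many intervals $I_l$. Put $\pi_l=\Pr(\xi\in I_l)$, $\sigma_l=\E[\arsinh(a\xi)\mid\xi\in I_l]$, and $s=1/\kappa$. Let $F$ give mass $\kappa\pi_l$ to $\theta_l=(\rho se^{\sigma_l},\rho se^{-\sigma_l})$. By symmetry and Jensen's inequality, $\bar u=\bar v=\rho\sum_l\pi_l\cosh\sigma_l\le1$. Thus $(F,\rho)$ is admissible, with $h=0$.

Couple $z\sim W_s$ with $\xi$ so that $\Delta$ is a nondecreasing function of $\xi$. Let $V(\cdot|\theta_l)$ be the law of $z$ given $\xi\in I_l$. Then $FV=\kappa W_s$, $m=0$, and $V(\cdot|\theta_l)\le W_s/\pi_l$. Since
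\[
\log\frac{W_s(z)}{W(z|\theta_l)}=r|z|-\sigma_l\Delta-s+t(\theta_l),
\]
we obtain
\[
J(V)\le r-\kappa\sum_l\sigma_l\,\E[\Delta\one\{\xi\in I_l\}]+\kappa\sum_l\pi_l\log\frac1{\pi_l}.
\]
By the central limit theorem, and since $\E\Delta^2=s$, we have $\Delta/\sqrt s\to\xi$ in $L^2$ under this coupling. Letting $\kappa\to0$ and then refining the partition proves the upper bound.

\emph{Lower bound.} Let $\kappa\to0$. For each $\kappa$, take an admissible $(F,\rho')$ with $\rho'\le\rho$, and a feasible $V$. We may assume that $J(V)\le r$. Write $\langle\cdot\rangle$ for integration against $F\circ V$, and $\mu(\theta)$ for the mean of $|z|$ under $V(\cdot|\theta)$.

Put $L=\log(1/\kappa)$. Let $\sigma(\theta)$ be $\frac12\log(u/v)$ clipped to $[-L,L]$, with $\sigma(0)=0$, and let $p=(ue^{-\sigma}+ve^\sigma)/2$. Lemma \ref{lem:basic}(iii) gives $p\le g+\kappa t$, and direct expansion gives $p\cosh\sigma\le t$. Apply (\ref{eq:DV}) with $\ell=-2\sigma$ and optimize over $c$ for each $\theta$. This yields
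\begin{equation}\label{eq:low}
J(V)\ge K-\log\tilde\rho-\langle\sigma\Delta\rangle,\qquad\tilde\rho=\int p\,dF+h\le\rho+\kappa.
\end{equation}
Here $K\ge0$ is the divergence between the probability measures $(\mu F,m)$ and $(pF,h)/\tilde\rho$, defined on $\Theta$ with one extra point.

Under $FV=GW$, and given $|z|$, the variable $\Delta$ is a sum of $|z|$ independent fair signs. Thus $\langle\Delta^2/|z|\rangle\le\kappa$, with $0/0=0$. By Cauchy--Schwarz, $|\langle\sigma\Delta\rangle|\le L\sqrt\kappa$. Now (\ref{eq:low}) implies $K=O(L\sqrt\kappa)$ and $\tilde\rho\to\rho$. By Pinsker's inequality, the two probability measures are at total variation distance $o(L^{-2})$.

Fix $b\ge3$ and let $\sigma'=\sigma\one\{|\sigma|\le b\}$. Using this distance bound, together with $p\cosh\sigma\le t$ and $h\le\tau$, we get
\begin{align}
\langle(\sigma-\sigma')\Delta\rangle^2&\le\kappa\,\langle(\sigma-\sigma')^2|z|\rangle\le\kappa\Big(\frac{b^2}{\rho\cosh b}+o(1)\Big),\label{eq:tail}\\
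\langle|z|(\cosh\sigma'-1)\rangle&=\int\mu\cosh\sigma'\,dF+m-1\le\frac1\rho-1+o(1).\nonumber
\end{align}
Let $\phi(y)=y\arsinh y-\sqrt{1+y^2}+1$ be the convex conjugate of $\cosh-1$. Multiply the inequality $\sigma'y\le\cosh\sigma'-1+\phi(y)$ by $|z|$, with $y=a\Delta/(\sqrt\kappa|z|)$, and integrate:
\begin{equation}\label{eq:young}
\frac a{\sqrt\kappa}\langle\sigma'\Delta\rangle\le\frac1\rho-1+o(1)+\frac1\kappa\Big\langle\zeta\Big(\kappa|z|,\frac{\Delta^2}{|z|}\Big)\Big\rangle,\qquad\zeta(w,x)=w\,\phi\big(a\sqrt{x/w}\big).
\end{equation}
The derivative of $\phi(\sqrt x)$ is $\arsinh(\sqrt x)/(2\sqrt x)$, which decreases from $1/2$. Hence $\zeta$ is concave, nondecreasing in each argument, and $a^2/2$-Lipschitz in $x$. Also $\zeta(0,x):=\lim_{w\to0}\zeta(w,x)=0$.

For fixed $S$, the outputs with $|z|\le S$ contribute at most $\zeta(\kappa S,S)=o(1)$ to the last term of (\ref{eq:young}). For $|z|>S$, the conditional law of $\Delta^2/|z|$ is close to that of $\xi^2$ in the $1$-Wasserstein distance, uniformly as $S\to\infty$. We may therefore bound that term by replacing $\Delta^2/|z|$ with an independent $\xi^2$, at a cost of $o(1)$. Under the probability measure $FV/\kappa$, the mean of $\kappa|z|$ is at most one. By Jensen's inequality the term is thus at most
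\[
\E\zeta(1,\xi^2)+o(1)=a\gamma-1/\rho+1+o(1).
\]
It follows that $\langle\sigma'\Delta\rangle\le(\gamma+o(1))\sqrt\kappa$. Substitute this and (\ref{eq:tail}) into (\ref{eq:low}), and let $b\to\infty$.
\end{enumerate}

\section{The Composite Hypothesis Testing Problem}\label{sec:hyp}
Under the noise hypothesis all $n$ samples are i.i.d.\ from an arbitrary unknown $Q$ on $\cX$. Under the alternative they have law $P^{(n)}$, for an unknown pair in a nonempty family $\bP_n$. The setting of \cite{S} corresponds to $\bP_n=\bP_1\times\bP_2$.

Decision rules may be randomized. For a rule $\Omega_n$, let $p_{FA}(\Omega_n)$ be the supremum over $Q$ of the probability of rejecting the noise hypothesis. Let $p_{MD}(\Omega_n|P_1,P_2)$ be the probability of accepting it under $P^{(n)}$. Define
\[
E^*_{MD}=\sup_{\Omega:\ p_{FA}(\Omega_n)\to0}\ \liminf_{n\to\infty}\ -\frac1n\log\sup_{(P_1,P_2)\in\bP_n}p_{MD}(\Omega_n|P_1,P_2).
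\]
A family is \emph{label-invariant} if it is closed under applying the same permutation of $\cX$ to both distributions. A rule is \emph{symmetric} if it depends only on the fingerprint. Averaging a rule over permutations of the labels, and of the samples within each sensor, makes it symmetric. For a label-invariant family, this increases neither worst-case error.

\begin{example}\label{ex:perm}
Permutation tests attain (\ref{eq:S}) on a fixed alphabet (see, e.g., \cite{Ram}), but they can fail badly here. Let $\lambda=1$, let $n$ be even, and let $k=2n$. Let $\bP_n$ consist of the pairs that are uniform on complementary halves of $\cX$. Consider any rule whose false-alarm probability, conditionally on the pooled multiset of samples, is at most $\varepsilon<1$. Symmetrization preserves this property. When all $n$ samples are distinct, the pooled multiset determines the fingerprint, so the symmetrized rule accepts with probability at least $1-\varepsilon$. That event has $P^{(n)}$-probability at least $2^{-n}$. The exponent of the rule is thus at most $\log2$. In contrast, Theorems \ref{th:char} and \ref{th:main} give $E^*_{MD}=\infty$.
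\end{example}

The example suggests that an optimal rule must also check whether the pooled counts could have come from an i.i.d.\ source. Let $\Omega_n^*$ accept the noise hypothesis if and only if both of the following conditions hold.
\begin{enumerate}[(T1)]
\item Some $G\in\cG(k/n)$ satisfies $|N(z)/n-GW(z)|\le n^{-1/3}$ for all $|z|\le n$.
\item Every nonempty $S\subseteq\cX$ satisfies
\[
\sum_{x\in S}|\ba A_x-\alpha B_x|\le1+\sqrt{n\Big(|S|\log\frac{2ek}{|S|}+n^{1/3}\Big)}.
\]
\end{enumerate}
This rule is symmetric, and it does not depend on $\bP_n$.

\begin{theorem}\label{th:main}
Let $k/n\to\kappa<\infty$. Then $p_{FA}(\Omega^*_n)\to0$. Moreover, the following hold for every sequence, or subsequence, of pairs with limit $(F,\rho)$.
\begin{enumerate}[(i)]
\item The rule $\Omega^*$ satisfies
\[
\liminf_n-\frac1n\log p_{MD}(\Omega_n^*|P_1,P_2)\ge E(F,\rho).
\]
\item Any symmetric rules with $\limsup_np_{FA}(\Omega_n)<1$ satisfy
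\[
\limsup_n-\frac1n\log p_{MD}(\Omega_n|P_1,P_2)\le E(F,\rho).
\]
If $E(F,\rho)=-\log\rho$, this holds without the symmetry assumption.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof of the false-alarm claim]
Fix $Q$, and let $G=\frac1n\sum_x\delta_{nQ(x)}\in\cG(k/n)$. Under the Poisson law $\widetilde Q$ of the pair $(Q,Q)$, each $N(z)$ is a sum of $k$ independent indicators and has mean $nGW(z)$. By Hoeffding's inequality and Lemma \ref{lem:basic}(i), (T1) fails with probability at most $2c_n(n+1)^2e^{-2n^{4/3}/k}$.

For (T2), fix a function $f:\cX\to\{0,\pm1\}$ with support of size $s$. Under $Q^n$, the sum $\sum_xf(x)(\ba A_x-\alpha B_x)$ has one independent term per sample. Its mean is at most $|\ba n_1-\alpha n_2|\le1$, and the squared ranges of its terms add up to $4(n_1\ba^2+n_2\alpha^2)\le2n$ for $n\ge4$. By Hoeffding's inequality it exceeds the threshold in (T2) with probability at most $(2ek/s)^{-s}e^{-n^{1/3}}$. There are at most $(2ek/s)^s$ such functions. So (T2) fails with probability at most $ke^{-n^{1/3}}$. Both bounds vanish, uniformly in $Q$.
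\end{IEEEproof}

\begin{IEEEproof}[Proof of (i)]
We may assume that the lower limit is finite, and pass to a subsequence along which it is a limit, say $E_0$. Let $\mathcal A$ be the set of accepted count vectors with totals $(n_1,n_2)$. Let $V_x$ be the law of $Z_x$ under $\widetilde P(\cdot|\mathcal A)$, and put $D_x=D(V_x\|W(\cdot|\theta_x))$. Since $\widetilde P$ is a product measure,
\begin{equation}\label{eq:cs}
-\log p_{MD}+\log c_n=-\log\widetilde P(\mathcal A)=D\big(\widetilde P(\cdot|\mathcal A)\,\|\,\widetilde P\big)\ge\sum_xD_x.
\end{equation}
The measures $\frac1n\sum_x\delta_{\theta_x}\times V_x$ are tight, because both $t$ and $|z|$ integrate to one. Along a further subsequence they converge weakly to some $F\circ V$.

Average (T1) over $\widetilde P(\cdot|\mathcal A)$. By convexity of $\cG(k/n)$, there is $G_n\in\cG(k/n)$ with $|\frac1n\sum_xV_x(z)-G_nW(z)|\le n^{-1/3}$ for all $|z|\le n$. The measures $G_n$ are tight, and any limit point $G$ lies in $\cG(\kappa)$ and satisfies $FV=GW$. Thus $V$ is feasible. Let $m$ be the corresponding value.

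Fix $M\ge1$ with $F\{t=M\}=0$. Split $\cX$ into $\cL=\{x:t_x\le M\}$ and its complement $\cH$, so that $|\cH|\le n/M$. Joint lower semicontinuity of the divergence gives
\begin{equation}\label{eq:light}
\liminf_n\frac1n\sum_{x\in\cL}D_x\ge\int_{t\le M}D\big(V(\cdot|\theta)\,\|\,W(\cdot|\theta)\big)\,dF.
\end{equation}
We also need the mean count on $\cL$ to converge. For $w,B>0$,
\[
w\,\E_{V_x}\big[|z|\one\{|z|>B\}\big]\le D_x+\log\E_{W(\cdot|\theta_x)}e^{w|z|\one\{|z|>B\}}.
\]
The last term vanishes as $B\to\infty$, uniformly on $\cL$, and $\frac1n\sum_xD_x$ is bounded by (\ref{eq:cs}). Since $w$ is arbitrary, $|z|$ is uniformly integrable on the light part. The total count is $n$, and so
\begin{equation}\label{eq:mass}
\lim_{M\to\infty}\lim_{n\to\infty}\frac1n\sum_{x\in\cH}\E_{V_x}|z|=1-\sum_z|z|\,FV(z)=m.
\end{equation}

On $\cH$, apply (\ref{eq:DV}) with a fixed $c$, and with $\ell$ equal to $\log(P_2(x)/P_1(x))$ clipped to $[-b,b]$. By Lemma \ref{lem:basic}(iii),
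\[
\frac1n\sum_{\cH}D_x\ge\frac1n\sum_{\cH}\big(c\,\E_{V_x}|z|-e^cg_x+t_x\big)-e^{c-b\min(\alpha,\ba)}-\frac bn\sum_{\cH}\E_{V_x}|\ba i-\alpha j|.
\]
By (T2), the last term is at most $b\sqrt{M^{-1}\log(2e(\kappa+1)M)}+o(1)$ in absolute value. Add this bound to (\ref{eq:light}), and let $n$, $M$ and $b$ tend to infinity in that order. Using (\ref{eq:heavy}), (\ref{eq:cs}) and (\ref{eq:mass}), we get
\[
E_0\ge D(V\|W|F)+cm-e^ch+\tau.
\]
Taking the supremum over $c$ gives $E_0\ge J(V)\ge E(F,\rho)$.
\end{IEEEproof}

The converse requires more care. Noise fingerprints fluctuate, and a pair with zero entries may be unable to produce some of them. The next lemma creates enough slack to absorb these fluctuations, and the lemma after it exploits that slack.

In both lemmas $F(\Theta^\circ)>0$, and $K$ is a fixed open set with compact closure in $\Theta^\circ$ and $F(K)>0$. Call $V'$ a \emph{thinning} of $V$ if $V'(z|\theta)\le V(z|\theta)$ for all $z\ne0$. If $D(V\|W|F)<\infty$ and thinnings $V_l$ converge pointwise to $V$, then
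\begin{equation}\label{eq:thin}
D(V_l\|W|F)\to D(V\|W|F).
\end{equation}
To see this, write the divergence as $\int\sum_zW\varphi(V_l/W)\,dF$, where $\varphi(y)=y\log y-y+1$. The summand is at most $W+W\varphi(V/W)$ for $z\ne0$, and at most $1+t$ for $z=0$. Dominated convergence therefore applies.

\begin{lemma}\label{lem:reg}
Let $V$ be feasible with $J(V)<\infty$, and let $\delta>0$. There is a feasible $V'$ with the same $m$ such that $J(V')\le J(V)+\delta$, $\inf_\theta V'(0|\theta)>0$, and $FV'=G'W$ for a compactly supported $G'$.
\end{lemma}
\begin{IEEEproof}
Write $FV=GW$. Obtain $G_T$ from $G$ by moving the mass of $(T,\infty)$ to zero. This lowers the first moment by an amount $m_T$, which vanishes as $T\to\infty$. For $z\ne0$ put
\[
V_T(z|\theta)=V(z|\theta)\,\frac{G_TW(z)}{GW(z)},
\]
reading $0/0$ as one, and assign the remaining probability to $z=0$. These channels are thinnings that converge to $V$, and $FV_T=G_TW$.

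For $s\in[0,2]$, let $U_s$ equal $W_{s/F(K)}$ on $K$ and $\delta_0$ off $K$. Then $FU_s$ is a mixture of $W_0$ and $W_{s/F(K)}$, with $\sum_z|z|FU_s(z)=s$. Also $D(U_s\|W|F)$ is bounded uniformly in $s$. Put
\[
V'=(1-\varepsilon)V_T+\varepsilon U_s,\qquad s=1-m+(1-\varepsilon)m_T/\varepsilon,
\]
where $T$ is large enough that $m_T\le\varepsilon$. Then $V'$ is feasible with the same $m$, and $V'(0|\theta)\ge\varepsilon e^{-2/F(K)}$. By convexity and (\ref{eq:thin}), it suffices to take $\varepsilon$ small and then $T$ large.
\end{IEEEproof}

Now choose $M_n\to\infty$, and set $\cL=\{x:t_x\le M_n\}$ and $\cH=\cX\setminus\cL$. By (\ref{eq:heavy}), we can let $M_n$ grow so slowly that
\begin{equation}\label{eq:split}
\frac1n\sum_{\cH}t_x\to\tau,\qquad h_n:=\frac1n\sum_{\cH}g_x\to h.
\end{equation}
Since $|\cH|=o(n)$, the profile of $\cL$ still converges to $F$. Let $N_\cL$ be the fingerprint of the symbols in $\cL$. Write $\psi(z)=1+|z|^2$ and $\|\nu\|=\sum_z\psi(z)|\nu(z)|$.

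\begin{lemma}\label{lem:local}
Let $V$ be a channel produced by Lemma \ref{lem:reg}, with $m<1$, and put $\nu=FV$. If $N_n$ are fingerprints on $\cL$ with $\|N_n/n-\nu\|\to0$, then
\[
\liminf_n\frac1n\log\widetilde P(N_\cL=N_n)\ge-D(V\|W|F).
\]
\end{lemma}
\begin{IEEEproof}
Put $D=D(V\|W|F)$ and $\varepsilon_0=\inf_\theta V(0|\theta)$, and fix $0<\eta<\varepsilon_0F(K)/4$. Note that $\|\nu\|<\infty$, and that $\nu(z)>0$ for all $z$ because $m<1$. We first construct a channel $\widehat V$ with the following properties.
\begin{enumerate}[(a)]
\item For $z\ne0$, the function $\widehat V(z|\cdot)$ is continuous, with compact support in $\{\theta:W(z|\theta)>0\}$. It is identically zero for all but finitely many $z$. Moreover $\widehat V(0|\cdot)\ge\varepsilon_0$.
\item $F\widehat V(z)<\nu(z)$ for all $z\ne0$, and $\sum_{z\ne0}\psi(z)(\nu(z)-F\widehat V(z))<\eta$.
\item $D(\widehat V\|W|F)<D+\eta$.
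\end{enumerate}
Start by thinning $V$. Keep finitely many outputs $z\ne0$, restrict each $V(z|\cdot)$ to a large compact subset of the relatively open set $\{W(z|\cdot)>0\}$, and multiply by a constant slightly below one. By (\ref{eq:thin}), this achieves (b) and (c). Next approximate each of these finitely many functions, $F$-almost everywhere, by nonnegative continuous functions supported in a fixed, slightly larger compact set. Rescale where necessary to keep their sum at most $1-\varepsilon_0$. By dominated convergence, a close enough approximation retains (b) and (c).

Draw independent $Y_x\sim\widehat V(\cdot|\theta_x)$ for $x\in\cL$. By (a), the variable
\[
\log\frac{\widehat V(Y_x|\theta_x)}{W(Y_x|\theta_x)}-t_x
\]
has uniformly bounded second moment, and its mean is a bounded continuous function of $\theta_x$. Also $\frac1n\sum_\cL t_x\to\int t\,dF$. By Chebyshev's inequality, with probability tending to one the configuration $Y$ has all three of the following properties.
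\begin{itemize}
\item Its log-likelihood ratio with respect to $\widetilde P$ is at most $n(D+2\eta)$.
\item At least $n\varepsilon_0F(K)/2$ symbols have $\theta_x\in K$ and $Y_x=0$.
\item Its fingerprint $N_Y$ satisfies $N_Y(z)\le N_n(z)$ for all $z\ne0$, and $\sum_{z\ne0}\psi(z)(N_n(z)-N_Y(z))\le2\eta n$.
\end{itemize}
Hence, for large $n$, the set $\mathcal B$ of such configurations has $\widetilde P(\mathcal B)\ge\frac12e^{-n(D+2\eta)}$.

Map each configuration in $\mathcal B$ to one with fingerprint exactly $N_n$, by changing at most $2\eta n$ zero entries with $\theta_x\in K$ into the missing values. The choice of $\eta$ guarantees that there are enough such entries. On $K$ we have $W(z|\theta)/W(0|\theta)\ge e^{-C\psi(z)}$, where $C$ depends only on $K$ and $\alpha$. The map therefore reduces the probability of a configuration by a factor of at most $e^{2C\eta n}$. A preimage is determined by the set of changed entries, so each image has at most $(ek/(2\eta n))^{2\eta n}$ preimages. Thus
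\[
\liminf_n\frac1n\log\widetilde P(N_\cL=N_n)\ge-D-2\eta\Big(1+C+\log\frac{e\kappa}{2\eta}\Big).
\]
Letting $\eta\to0$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}(ii)]
First suppose that $E(F,\rho)<-\log\rho$. Then $F(\Theta^\circ)>0$ by Theorem \ref{th:char}. Fix $\delta>0$, and use Lemma \ref{lem:reg} to choose $V$ with
\[
J(V)<\min\{E(F,\rho)+\delta,\,-\log\rho\}.
\]
By (\ref{eq:m1}) we have $m<1$. Since $J(V)$ is finite, either $m=0$ or $h>0$.

Write $\nu=FV=GW$, with $G$ compactly supported. Choose uniformly bounded numbers $s_x\ge0$, $x\in\cL$, such that $\frac1n\sum_\cL\delta_{s_x}\to G$ and $\frac1n\sum_\cL s_x=1-m$. Quantiles of $G$, rescaled by a factor $1+o(1)$, have these properties. Define the noise distribution
\[
Q(x)=\begin{cases}s_x/n,&x\in\cL,\\[2pt] (m/h_n)\,P_1(x)^\alpha P_2(x)^{\ba},&x\in\cH,\end{cases}
\]
with $Q=0$ on $\cH$ if $m=0$. We compare $Q^n$ with $P^{(n)}$ on the two parts of the alphabet.

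\emph{Light symbols.} Hoeffding's inequality and Lemma \ref{lem:basic}(i) show that $N_\cL(z)/n\to\nu(z)$ in $Q^n$-probability for each $z$. Each $|Z_x|$, $x\in\cL$, is binomial with bounded mean, so $\E\sum_\cL|Z_x|^3=O(n)$. Therefore $\|N_\cL/n-\nu\|\le\eta_n$ with probability tending to one, for some $\eta_n\to0$. Apply Lemma \ref{lem:local} to the least likely fingerprint in this ball. For large $n$, every $N$ in the ball then satisfies
\begin{equation}\label{eq:cl}
\widetilde P(N_\cL=N)\ge e^{-n(D(V\|W|F)+\delta)}\,\widetilde Q(N_\cL=N).
\end{equation}

\emph{Heavy symbols.} Put $\ell_x=\log(P_2(x)/P_1(x))$ and $Z_\cH=(Z_x)_{x\in\cH}$. If $m>0$, then with $Q^n$-probability one,
\[
\log\frac{\widetilde Q(Z_\cH)}{\widetilde P(Z_\cH)}=\sum_{x\in\cH:\,Q(x)>0}\Big(|Z_x|\log\frac m{h_n}+\ell_x(\ba A_x-\alpha B_x)\Big)-nm+\sum_\cH t_x.
\]
The first sum has one independent term per sample. We have $P_1(x)^\alpha P_2(x)^{\ba}\ell_x^2\le C_\alpha(P_1(x)+P_2(x))$ for a constant $C_\alpha$. So that sum has mean $nm\log(m/h_n)+O(1)$ and variance $O(n)$. By (\ref{eq:split}), with $Q^n$-probability tending to one,
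\begin{equation}\label{eq:ch}
\widetilde P(Z_\cH)\ge e^{-n(m\log\frac mh-m+\tau+\delta)}\,\widetilde Q(Z_\cH).
\end{equation}
If $m=0$, the log-likelihood ratio is simply $\sum_\cH t_x$, and (\ref{eq:ch}) holds as well.

A symmetric rule is a function of $(N_\cL,Z_\cH)$. These two components are independent under both Poisson laws, and together they determine the totals. Multiply (\ref{eq:cl}) by (\ref{eq:ch}), apply Lemma \ref{lem:basic}(i), and sum against the acceptance probability. This gives
\[
p_{MD}(\Omega_n|P_1,P_2)\ge e^{-n(J(V)+2\delta)}\big(1-p_{FA}(\Omega_n)-o(1)\big).
\]
The claim follows as $\delta\to0$.

It remains to treat the case $E(F,\rho)=-\log\rho$, where we may assume that $\rho>0$. Repeat the argument for heavy symbols with $\cH=\cX$, and with $(m,h,\tau)$ replaced by $(1,\rho,1)$. Inequality (\ref{eq:ch}) then concerns the full count vector, which is a sufficient statistic. It gives the bound $-\log\rho$ for arbitrary rules.
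\end{IEEEproof}

We can now return to families. Let $\Lambda$ be the set of all limits $(F,\rho)$ of subsequences of pairs chosen from $\bP_n$.

\begin{corollary}\label{cor:fam}
Let $k/n\to\kappa<\infty$. For arbitrary families,
\[
E^*_{MD}\ge\inf_{(F,\rho)\in\Lambda}E(F,\rho),
\]
and $\Omega^*$ achieves this bound. Equality holds if the families are label-invariant or if $\kappa=0$. In these cases the exponent does not increase when the false-alarm probability is only required to stay bounded away from one. In particular, for arbitrary families and $k=o(n)$,
\[
E^*_{MD}=\liminf_{n\to\infty}\ \inf_{(P_1,P_2)\in\bP_n}\ \frac{\lambda}{1+\lambda}\,D_{\frac1{1+\lambda}}(P_1\|P_2).
\]
\end{corollary}
\begin{IEEEproof}
For each $n$, choose a pair whose miss-detection probability under $\Omega^*_n$ is at least half the supremum. Take a subsequence that realizes the lower limit of the exponent and has a limit $(F,\rho)$, and apply Theorem \ref{th:main}(i). For the converse, apply Theorem \ref{th:main}(ii) along a subsequence realizing a given point of $\Lambda$. If the families are label-invariant, symmetrize the rule first. If $\kappa=0$, then $E(F,\rho)=-\log\rho$ by Theorem \ref{th:char}, and no symmetry is needed.
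\end{IEEEproof}

\begin{corollary}\label{cor:worst}
Fix $0<\rho<1$. Let $k\ge2$ and $k/n\to\kappa\in[0,\infty]$, and let $\bP_n$ consist of all pairs with $\ba D_\alpha(P_1\|P_2)\ge-\log\rho$. Then $E^*_{MD}=\sE(\kappa,\rho)$ for finite $\kappa$, and $E^*_{MD}=0$ for $\kappa=\infty$. Thus $E^*_{MD}=-\log\rho$ if and only if $k=o(n)$.
\end{corollary}
\begin{IEEEproof}
The case $\kappa=0$ is contained in Corollary \ref{cor:fam}. For $0<\kappa<\infty$, it suffices to show that every admissible $(F,\rho')$ with $F(\Theta)=\kappa$ and $\rho'\le\rho$ lies in $\Lambda$.

Choose $k-3$ points whose profile converges to $F$ together with its first moments. Scale them by a factor $1-o(1)$ so that both first moments are at most one. Let $a_n\to1-\bar u$ and $b_n\to1-\bar v$ be the probabilities that remain at the two sensors. Distribute these over the last three symbols as
\[
\big(\beta a_n,\,(1-\beta)a_n,\,0\big)\qquad\text{and}\qquad\big(\beta b_n,\,0,\,(1-\beta)b_n\big),
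\]
where $\beta\in[0,1]$ solves $\beta(1-\bar u)^\alpha(1-\bar v)^{\ba}=h$. The resulting pairs have limit $(F,\rho')$. Finally, mix $P_1$ and $P_2$, with a weight $o(1)$, with point masses at the second and third of these symbols respectively. This preserves the limit, and a suitable weight ensures $\rho(P_1,P_2)\le\rho$.

If $\kappa=\infty$, restrict all distributions to $\lfloor\kappa'n\rfloor$ symbols. This gives $E^*_{MD}\le\sE(\kappa',\rho)$ for every finite $\kappa'>0$, and Property \ref{p:large} applies. The last assertion follows from Property \ref{p:strict}.
\end{IEEEproof}

The threshold $k=o(n)$ is sharp even for the product families considered in \cite{S}. Let $\bP_1$ contain only the uniform distribution, and let $\bP_2$ contain the uniform distributions on sets of $\lfloor\beta k\rfloor$ symbols, where $0<\beta<1$. For $0<\kappa<\infty$, the only limiting profile is (\ref{eq:ex}). By Corollary \ref{cor:fam} and Theorem \ref{th:char}, no rule attains (\ref{eq:S}), however small $\kappa$ is. For equal sampling rates, (\ref{eq:sqrt}) gives the leading term of the largest possible loss as $\kappa\to0$.

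As in \cite{S}, the achievability statements remain valid when the noise is restricted to any smaller family. For $\kappa>0$, our converse concerns unrestricted noise and label-invariant alternatives. The exact exponent without these two assumptions is not determined here.

\begin{thebibliography}{99}
\bibitem{S} O. Shayevitz, ``A note on a characterization of R\'enyi measures and its relation to composite hypothesis testing,'' arXiv:1012.4401, 2010.
\bibitem{vEH} T. van Erven and P. Harremo\"es, ``R\'enyi divergence and Kullback--Leibler divergence,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{An} V. Anantharam, ``A variational characterization of R\'enyi divergences,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{TH} M. Tomamichel and M. Hayashi, ``Operational interpretation of R\'enyi information measures via composite hypothesis testing against product and Markov distributions,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
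\bibitem{VE} E. Vera-Sig\"uenza and A. R. Esposito, ``Finite sample bounds for composite hypothesis testing,'' arXiv:2608.28068, 2026.
\bibitem{Zhu} S. Zhu, B. Chen, Z. Chen, and P. Yang, ``Asymptotically optimal one- and two-sample testing with kernels,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021.
\bibitem{GCG} A. Grootveld, B. Chen, and V. Gandikota, ``Asymptotically optimal tests for one- and two-sample problems,'' arXiv:2601.11727, 2026.
\bibitem{HRK} K. V. Harsha, J. Ravi, and T. Koch, ``Second-order asymptotics of two-sample tests,'' arXiv:2601.09196, 2026.
\bibitem{Ram} A. Ramdas, ``Log-optimal two-sample testing by betting,'' arXiv:2611.19062, 2026.
\bibitem{Gut} M. Gutman, ``Asymptotically optimal classification for multiple tests with empirically observed statistics,'' \emph{IEEE Trans. Inf. Theory}, vol. 35, 1989.
\bibitem{ZTM} L. Zhou, V. Y. F. Tan, and M. Motani, ``Second-order asymptotically optimal statistical classification,'' \emph{Inf. Inference}, vol. 9, 2020.
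\bibitem{Batu} T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White, ``Testing closeness of discrete distributions,'' \emph{J. ACM}, vol. 60, 2013.
\bibitem{CDVV} S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant, ``Optimal algorithms for testing closeness of discrete distributions,'' in \emph{Proc. SODA}, 2014.
\bibitem{DGKPP} I. Diakonikolas, T. Gouleakis, D. M. Kane, J. Peebles, and E. Price, ``Optimal testing of discrete distributions with high probability,'' in \emph{Proc. STOC}, 2021.
\bibitem{Ach} J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, and S. Pan, ``Competitive closeness testing,'' in \emph{Proc. COLT}, 2011.
\bibitem{Bar} A. R. Barron, ``Uniformly powerful goodness of fit tests,'' \emph{Ann. Statist.}, vol. 17, 1989.
\bibitem{HM} D. Huang and S. Meyn, ``Generalized error exponents for small sample universal hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
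\bibitem{GP} S. Gupta and E. Price, ``Sharp constants in uniformity testing via the Huber statistic,'' in \emph{Proc. COLT}, 2022.
\bibitem{WVK} A. B. Wagner, P. Viswanath, and S. R. Kulkarni, ``Probability estimation in the rare-events regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{CW} W.-N. Chen and I-H. Wang, ``Anonymous heterogeneous distributed detection: Optimal decision rules, error exponents, and the price of anonymity,'' arXiv:1805.03554, 2018.
\bibitem{MW} S. Marano and P. Willett, ``Algorithms and fundamental limits for unlabeled detection using types,'' arXiv:1810.07563, 2018.
\bibitem{Cs} I. Csisz\'ar, ``Sanov property, generalized I-projection and a conditional limit theorem,'' \emph{Ann. Probab.}, vol. 12, 1984.
\end{thebibliography}

\end{document}
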